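# How Many Endpoint Pairs Can Edit Ordering Preserve in Graph Flow Matching?

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph flow matching pools the edit routes of many source–target pairs into one Markov process, which can lose the pairing. Li, Zhu and Song showed that, under a Poisson clock, pooling adds no error exactly when routes to different targets share no graph. For $m$ equiprobable pairs with distinct sources and distinct targets, each $K$ edits apart in a legal family $\mathcal X$, this requires $m\le|\mathcal X|/(K+1)$. We show that tolerating a small error raises this limit by a factor of order $\sqrt K$, and no more.

For every legal family and every edit order, the Markov projection reaches the prescribed target with probability at most $16|\mathcal X|/(m\sqrt K)$ plus the clock-error floor. Conversely, when all graphs are legal and the sources are random, an explicit scheduler has expected excess error $O(m\sqrt K\log^{3/2}K/|\mathcal X|)$ for arbitrary edit sets. For complementation on $n$ editable edges, with $n$ a power of two, we determine the threshold without logarithmic loss. The limit is specific to the projection: with clock budget $O(n^2\log n)$, a graph-only policy complements a uniformly random graph with error at most $1/n$, while every ordering's projection fails with probability $1-O(n^{-1/2})$.

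## 1. Introduction

Discrete flow matching builds a generative process from conditional paths between sources and targets (Gat et al., 2024). For graphs, these paths add and delete edges (Qin et al., 2025). The learned rates approximate their Markov projection, which has the same one-time marginals but sees only the current graph and time (Pham et al., 2026).

Correct marginals do not imply a correct pairing. De Bortoli et al. (2023) showed that diffusion bridge matching generally changes the endpoint coupling, and restored it by conditioning on the source. Zhang (2026) measures the velocity variance lost when a given bridge is made Markov. Li et al. (2026) proposed to protect the coupling by reordering the required edits. They proved that the projection attains the unavoidable clock error if and only if routes to different targets are disjoint. This links the problem to disjoint shortest paths in the hypercube (Gonzalez and Serena, 2004).

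That criterion concerns exact equality, and a violation may cost very little. Two routes can use the same graph at such different depths that the time almost identifies the route. Li et al. compute the best achievable error for one capacity family, but their general cut obstruction gives no numerical lower bound. We therefore ask: *how many pairs can edit ordering preserve when a small error is allowed?*

We answer in terms of the density $\rho=m/|\mathcal X|$. Disjoint routes of length $K$ require $\rho\le1/(K+1)$, whereas the true limit is of order $K^{-1/2}$. The exponent comes from the clock, which spreads a route over about $\sqrt K$ graphs at any one time. This observation does not itself prove a lower bound, because the projection started at a source need not follow that source's route. We instead track posterior probabilities under the projection, using Nash's method (Nash, 1958; Diaconis and Saloff-Coste, 1996). Versions for inhomogeneous chains appear in Saloff-Coste and Zúñiga (2011) and Dembo et al. (2017). Our new ingredient is a Nash inequality that holds for every collection of edit routes, with no assumption on how they intersect.

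**Contributions.** For equiprobable pairs with distinct sources and distinct targets:

- We bound the paired success of every ordering, in every legal family, by $16/(\rho\sqrt K)$ plus the clock floor (Theorem 2.2). The bound also holds for the timing of standard discrete flow matching (Appendix A).
- We match this threshold within a factor $O(\log^{3/2}K)$ for arbitrary edit sets, when sources are random and all graphs are legal (Theorem 2.4). The scheduler succeeds at densities where nearly every visit is to a shared graph.
- On a power-of-two number of edges, we show that complementation attains the threshold up to constants. It also separates the best projection from the best graph-only policy almost maximally (Theorems 2.6 and 2.7).

## 2. Method

### 2.1. Paired edits and the pooled process

We use the model of Li et al. (2026). A graph is a subset of a set $E_*$ of $n$ editable edges, and $\mathcal X\subseteq2^{E_*}$ is the legal family. There are $m$ equiprobable pairs $(s_i,y_i)$, with distinct sources and distinct targets. Write $K_i=|s_i\triangle y_i|$ and $\rho=m/|\mathcal X|\le1$.

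A *route* $s_i=x_{i,0},\dots,x_{i,K_i}=y_i$ stays in $\mathcal X$ and toggles each edge of $s_i\triangle y_i$ once. In particular, it never revisits a graph. We call $(i,j)$ a *visit* at *depth* $j$. An *ordering* selects one route per pair. A *randomized ordering* selects a distribution over routes for each pair, and sums over routes then include these weights.

We measure time by cumulative clock intensity $u\in[0,B]$, so the clock $N_u$ is a unit-rate Poisson process. The teacher for pair $i$ is at depth $j$ with probability $w_{ij}(u)=\mathbb P(\min\{N_u,K_i\}=j)$. The pooled occupancy and flux are
$$
\mu_u(x)=\frac1m\sum_{i}\sum_{j\le K_i}w_{ij}(u)\mathbf 1\{x_{i,j}=x\},
$$
$$
J_u(x,z)=\frac1m\sum_i\sum_{j<K_i}w_{ij}(u)\mathbf 1\{x_{i,j}=x,\ x_{i,j+1}=z\}.
$$
The *Markov projection* $X_u$ starts at a uniform source and jumps from $x$ to $z$ at rate $J_u(x,z)/\mu_u(x)$. These rates sum to at most one, so it can be run on the same clock, with null edits at the remaining events. Both its law and $\mu_u$ solve
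$$
\dot\mu_u(x)=\sum_z\bigl[J_u(z,x)-J_u(x,z)\bigr],\tag{1}
$$
so $X_u\sim\mu_u$.

With $Y$ the target prescribed for $X_0$, the paired error and the clock floor are
$$
D=\mathbb P(X_B\ne Y),\qquad \varepsilon_B=\frac1m\sum_i\mathbb P(N_B<K_i).
$$
If all $K_i\le K$ and $B\ge2K$, Chebyshev's inequality gives $\varepsilon_B\le2/K$.

We use one result of Li et al. (2026, Theorem 2.4 with zero learning error). For a deterministic ordering with distinct targets, it reads
$$
\varepsilon_B\le D\le\varepsilon_B+\frac1m\sum_{i,j}\int_0^Bw_{ij}(u)\bigl[1-q_u(a_{i,j}\mid x_{i,j})\bigr]\,du.\tag{2}
$$
Here $a_{i,j}$ is the route's next action, which is null at the target, and $q_u$ is the action law of the projection.

### 2.2. A lower bound for every edit order

In this subsection, at most a fraction $\beta$ of the pairs have $K_i<K$. We call the other pairs *long*.

A function $f:\mathcal X\to[0,1]^m$ is *admissible at time $u$* if
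$$
\sum_lf_l(x)\le1\ \text{ for all }x,\qquad \sum_x\mu_u(x)f_l(x)\le\frac1m\ \text{ for all }l.
$$
With $\|\cdot\|$ the Euclidean norm, define
$$
c_u(f)=\sum_x\mu_u(x)\|f(x)\|^2,\qquad
\mathcal E_u(f)=\sum_{x,z}J_u(x,z)\|f(z)-f(x)\|^2.
$$

**Lemma 2.1 (Nash inequality along routes).** *Let $K>256$ and $K/4\le u\le K/2$. For every admissible $f$ and every integer $1\le L\le\sqrt K/3$,*
$$
c_u(f)\le\beta+2(L-1)^2\,\mathcal E_u(f)+\frac2{\rho L}.\tag{3}
$$

*Proof.* Since $\|f\|\le1$, the pairs that are not long contribute at most $\beta$ to $c_u(f)$. Fix a long route, and abbreviate $w_j=w_{ij}(u)$ and $f^j=f(x_{i,j})$.

The sequence $w_0,\dots,w_{K_i}$ is unimodal with mode $j_*=\lfloor u\rfloor$. This includes the terminal weight, because $u\le K_i/2$ gives $w_{K_i}\le w_{K_i-1}\sum_{s\ge1}2^{-s}$. Before the terminal depth we have $w_k/w_{k-1}=u/k$. Hence, for $s<L$, the $s$th step away from the mode in either direction multiplies the weight by at least $1-s/u$. Every depth at distance less than $L$ from $j_*$ therefore has weight at least
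$$
\bigl(1-L^2/(2u)\bigr)w_{j_*}\ge w_{j_*}/2.
$$

Assign to each depth a window that points towards the mode:
$$
I_j=\begin{cases}\{j,\dots,j+L-1\},&j\le j_*,\\ \{j-L+1,\dots,j\},&j>j_*.\end{cases}
$$
These windows lie in $\{0,\dots,K_i\}$, and the preceding paragraph gives
$$
w_k\ge w_j/2\qquad(k\in I_j).\tag{4}
$$

For every $k\in I_j$,
$$
\|f^j\|^2\le\|f^j-f^k\|^2+2\langle f^j,f^k\rangle.\tag{5}
$$
We average (5) over $k\in I_j$, multiply by $w_j/m$, and sum over $j$ and the long routes.

For the first term, Cauchy–Schwarz gives
$$
\frac1L\sum_{k\in I_j}\|f^j-f^k\|^2\le\frac{L-1}2\sum_{k:\,k,k+1\in I_j}\|f^{k+1}-f^k\|^2.
$$
Each step $(k,k+1)$ lies in at most $2(L-1)$ windows. It carries flux $w_k/m$, which by (4) is at least $w_j/(2m)$ for each such window $I_j$. The first term thus contributes at most $2(L-1)^2\mathcal E_u(f)$.

For the second term, put $F=\sum_{x\in\mathcal X}f(x)$. The graphs in a window are distinct, so $\sum_{k\in I_j}f^k\le F$ coordinatewise. By admissibility, the contribution is at most
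$$
\frac2L\sum_lF_l\sum_x\mu_u(x)f_l(x)\le\frac2{Lm}\sum_lF_l\le\frac{2|\mathcal X|}{Lm}.\qquad\square
$$

**Theorem 2.2 (Square-root limit on coupling preservation).** *Suppose that at most a fraction $\beta$ of the pairs need fewer than $K$ edits, and let $\theta=16/(\rho\sqrt K)$. For every legal family, every deterministic or randomized ordering, and every $B>0$,*
$$
1-D\le\min\Bigl\{\beta+\theta+\varepsilon_B,\ \sqrt{\beta+\theta}\Bigr\}.
$$

*Proof.* Assume $\beta+\theta<1$, so that $K>256$. If $B<K/2$, then
$$
1-D\le\beta+\mathbb P(N_{K/2}\ge K)\le\beta+2/K\le\beta+\theta,
$$
which gives both bounds. Now let $B\ge K/2$.

*Two posteriors.* On graphs visited by the routes, define
$$
g_l(u,x)=\mathbb P(X_0=s_l\mid X_u=x),\qquad
h_l(u,x)=\alpha_l\,\mathbb P(X_B=y_l\mid X_u=x),
$$
where $\alpha_l=\min\{1,1/(m\mu_B(y_l))\}$. Set both functions to zero elsewhere. Both are admissible at every time $0<u\le B$.

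*Their evolution.* Suppressing $u$, the forward and backward equations are
$$
\partial_u(\mu g)(x)=\sum_z\bigl[J(z,x)g(z)-J(x,z)g(x)\bigr],
$$
$$
\mu(x)\,\partial_uh(x)=-\sum_zJ(x,z)\bigl[h(z)-h(x)\bigr].
$$
Use (1) and collect the coefficient of $J(x,z)$. In $\frac d{du}c_u(g)$ it is
$$
2\langle g(z),g(x)\rangle-\|g(z)\|^2-\|g(x)\|^2.
$$
In $\frac d{du}c_u(h)$ it is
$$
\|h(z)\|^2-\|h(x)\|^2-2\langle h(x),h(z)-h(x)\rangle.
$$
Therefore
$$
\frac d{du}c_u(g)=-\mathcal E_u(g),\qquad\frac d{du}c_u(h)=\mathcal E_u(h).\tag{6}
$$

*Decay.* Let $f$ be $g$ or $h$, and write $e(u)=c_u(f)-\beta$. Suppose that $e(u)>\theta$ at some $u\in[K/4,K/2]$. Take $L=\lceil4/(\rho e)\rceil$, so that $L<\sqrt K/4+1\le\sqrt K/3$. Then (3) gives $e/2\le32\,\mathcal E_u(f)/(\rho e)^2$. Hence
$$
\Bigl|\frac d{du}e^{-2}\Bigr|=\frac{2\mathcal E_u(f)}{e^3}\ge\frac{\rho^2}{32}.\tag{7}
$$

Put $u_0=3K/8$ and suppose that $e(u_0)>\theta$. By (6), $e>\theta$ throughout $[K/4,u_0]$ if $f=g$, and throughout $[u_0,K/2]$ if $f=h$. In both cases $e^{-2}$ increases towards $u_0$ over an interval of length $K/8$. Integrating (7) gives $e(u_0)^{-2}\ge\rho^2K/256=\theta^{-2}$, a contradiction. Thus
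$$
c_{u_0}(g)\le\beta+\theta,\qquad c_{u_0}(h)\le\beta+\theta.\tag{8}
$$

*Endpoint error.* By the Markov property, Cauchy–Schwarz and (8),
$$
\sum_l\alpha_l\,\mathbb P(X_0=s_l,X_B=y_l)=\sum_x\mu_{u_0}(x)\langle g(u_0,x),h(u_0,x)\rangle\le\beta+\theta.\tag{9}
$$
Removing the factors $\alpha_l$ increases the left side by at most
$$
\sum_l(1-\alpha_l)\mu_B(y_l)=\sum_l\bigl(\mu_B(y_l)-1/m\bigr)_+.
$$
Finished teacher routes put mass at most $1/m$ on each target, and unfinished routes have total mass $\varepsilon_B$. This sum is therefore at most $\varepsilon_B$, which proves the first bound.

For the second, use the identity in (9) with every $\alpha_l$ replaced by $1$. We still have $\|h\|\le1$, so $1-D\le\sqrt{c_{u_0}(g)}\le\sqrt{\beta+\theta}$. $\square$

The theorem needs no bottleneck. For example, take any bijection of $\mathcal X$ that changes every graph by at least $K$ edges. If $\varepsilon_B=O(K^{-1/2})$, every ordering has paired success $O(K^{-1/2})$.

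### 2.3. Clock-aware edit scheduling

The conflict score of Li et al. counts the pairs of visits made by different routes to the same graph. We weight each such pair by its overlap in time,
$$
\omega\bigl((i,j),(i',k)\bigr)=\int_0^\infty\min\{w_{ij}(u),w_{i'k}(u)\}\,du,
$$
and write $C^{\rm clock}$ for the sum of these weights over unordered pairs.

**Lemma 2.3 (Clock-aware certificate).** *Fix a deterministic ordering with all $K_i\le K$. For every $B$,*
$$
D\le\varepsilon_B+2C^{\rm clock}/m.
$$
*Each weight in $C^{\rm clock}$ is at most $1$. If the two depths are $j<k$ and the visit at depth $j$ is nonterminal, its weight is at most $(K+1)e^{-(k-j)^2/(8K)}$.*

*Proof.* Let $v$ and $v'$ range over the visits to one graph $x$. Then
$$
w_v\bigl[1-q_u(a_v\mid x)\bigr]\le\frac{w_v\sum_{v'\ne v}w_{v'}}{\sum_{v'}w_{v'}}\le\sum_{v'\ne v}\min\{w_v,w_{v'}\}.
$$
Substitution into (2) gives the first claim. Since targets are distinct, one visit in each pair is nonterminal, and its weight $e^{-u}u^j/j!$ integrates to one.

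For the last claim, split the integral at $t=(j+k)/2$. This gives
$$
\omega\le t\,\mathbb P(N_t\ge k)+\mathbb P(N_t\le j).
$$
The Poisson Chernoff bounds are $\mathbb P(N_t\ge t+a)\le e^{-a^2/(2(t+a))}$ and $\mathbb P(N_t\le t-a)\le e^{-a^2/(2t)}$. Apply them with $a=(k-j)/2$ and $t+a=k\le K$. $\square$

**Randomly placed pairs.** Let $\mathcal X=2^{E_*}$ and $\rho\le1/4$. Fix arbitrary edit sets $\Delta_1,\dots,\Delta_m\subseteq E_*$ of sizes $K_1\le\dots\le K_m\le K$. For $i=1,\dots,m$, choose $s_i$ uniformly among the graphs for which $s_i$ is a new source and $y_i=s_i\triangle\Delta_i$ is a new target. At least half of all graphs are available at each step.

**The scheduler.** Set
$$
W=\bigl\lceil\sqrt{24K\ln(K+1)}\bigr\rceil,\qquad z=\lceil3\log_2K\rceil,\qquad\ell=4z.
$$
An earlier route $i'$ *blocks* a graph–depth pair $(x,j)$ if $x_{i',k}=x$ for some $k$ with $|k-j|\le W$ or $k=K_{i'}$.

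As in randomized hypercube routing (Valiant and Brebner, 1981), we use random choices to spread the load. Each stage performs one edit ahead of schedule, and the choice of that edit provides many alternative paths.

> **Algorithm 1: Clock-aware scheduling.** Process the pairs in order. For pair $i$:
>
> 1. If $K_i<\ell$, use a fixed order and treat the whole route as a final stage. Otherwise split $\Delta_i$ into fixed ordered blocks $G_1,\dots,G_R$ with sizes in $[\ell,2\ell)$.
> 2. In stage $t=1,\dots,R$, toggle a *key* $b_t\in G_t$. If $t>1$, then toggle $G_{t-1}\setminus\{b_{t-1}\}$ in its fixed order.
> 3. To choose $b_t$, call a key *blocked* if the stage would then visit a blocked graph–depth pair. If at least half the keys are unblocked, choose uniformly among those. Otherwise choose uniformly from $G_t$.
> 4. In the final stage, toggle $G_R\setminus\{b_R\}$ in its fixed order.

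The algorithm makes $O(K\log K)$ lookups of previously visited graphs per pair.

**Theorem 2.4 (Recovery beyond disjoint routing).** *Let $K\ge2$, $\mathcal X=2^{E_*}$ and $\rho\le1/4$. For randomly placed pairs with arbitrary edit sets of size at most $K$, Algorithm 1 returns an ordering with*
$$
\mathbb E\Bigl[\sup_{B>0}\,(D-\varepsilon_B)\Bigr]\le A\,\rho\sqrt K\,(\ln K)^{3/2},
$$
*where $A$ is an absolute constant. The expectation is over the placement and the algorithm.*

*Proof.* Put $\delta=16(W+1)\rho$ and $\eta=16e\ell\delta$. We prove the bound $8\eta$, which has the stated order. We may assume $\eta\le1/2$. Let $\mathcal F_i$ record the first $i$ pairs and their routes.

*Each route is spread out.* Given $\mathcal F_{i-1}$, each value of $s_i$ has probability at most $2/|\mathcal X|$. Given all earlier choices, each value of $b_t$ has probability at most $2/|G_t|$.

The depths belonging to each stage are fixed in advance. At a given depth of stage $t$, the set $x_{i,j}\triangle s_i$ is determined by $(b_{t-1},b_t)$. The event $x_{i,j}=x$ therefore specifies one source for each value of these two keys. Summing over their values gives
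$$
\mathbb P(x_{i,j}=x\mid\mathcal F_{i-1})\le\frac8{|\mathcal X|}.\tag{10}
$$
At depth $0$, in the first stage and in the final stage, at most one key is involved, and (10) holds as well. At most $2W+2$ depths of a route can block a fixed $(x,j)$. Hence
$$
\mathbb P\bigl(\text{route }i'\text{ blocks }(x,j)\mid\mathcal F_{i'-1}\bigr)\le\delta/m.\tag{11}
$$

*One route blocks at most two keys of a stage.* Every graph $x$ visited in stage $t$ with key $b$ satisfies $(x\triangle s_i)\cap G_t=\{b\}$. A route that visited such graphs for three distinct keys $b,b',b''$, in this order, would toggle $b'$ twice. This is impossible.

*Clashes in keyed stages.* A *clash* of route $i$ is a pair consisting of one of its visits and an earlier route that blocks it. Fix a stage $t\le R$, a value $s$ of the source, and a value $a$ of $b_{t-1}$, using a dummy value when $t=1$. Over all keys, the stage can visit at most $4\ell^2$ graph–depth pairs. Let $Z(s,t,a)$ count the earlier routes that block at least one of them. Applying (11) successively to each set of $z$ earlier routes gives
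$$
\mathbb E\binom{Z(s,t,a)}z\le\frac{(4\ell^2\delta)^z}{z!}\le\Bigl(\frac{4e\ell^2\delta}z\Bigr)^z=\eta^z.
$$
Each $Z(s,t,a)$ is determined by $\mathcal F_{i-1}$, so substituting the random source $s_i$ for $s$ costs a factor of at most two.

If the realized count satisfies $Z\le z$, then at most $2z\le|G_t|/2$ keys are blocked, and the stage has no clash. Otherwise it has at most $2\ell Z\le2\ell z\binom Zz$ clashes. There are at most $K$ choices of $(t,a)$, and keyed stages occur only if $\ell\le K$. Since $\eta\le1/2$ and $2^z\ge K^3$, their expected total number of clashes is at most
$$
4\ell zK\eta^z\le K^3\,2^{1-z}\eta\le2\eta.
$$

*Other clashes.* Depth $0$ and the final stage comprise at most $2\ell$ depths. By (10), each has at most $m(2W+2)\cdot8/|\mathcal X|=\delta$ expected clashes. They contribute at most $2\ell\delta\le\eta$.

*Other intersections.* Suppose that $x_{i,j}=x_{i',k}$ with $i'<i$, and that this is not a clash. Then $|j-k|>W$ and $k<K_{i'}\le K_i$. The visit at the smaller depth is therefore nonterminal, and Lemma 2.3 bounds the weight by $(K+1)^{-2}$. By (10), route $i$ has at most $8\rho(K+1)^2$ such intersections in expectation. They contribute at most $8\rho\le\eta$.

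Each clash has weight at most one. Summing over routes gives $\mathbb E\,C^{\rm clock}\le4\eta m$, and Lemma 2.3 completes the proof. $\square$

**Corollary 2.5 (The threshold exponent is one half).** *Let $K\to\infty$, $B\ge2K$ and $\mathcal X=2^{E_*}$. Take randomly placed pairs with arbitrary edit sets of size exactly $K$ and density $\rho=K^{-\alpha+o(1)}$, where $\alpha>0$ is fixed.*

1. *If $\alpha<1/2$, then $D\to1$ for every ordering.*
2. *If $\alpha>1/2$, then $D\to0$ in probability under Algorithm 1.*
3. *If $\alpha<1$, then under every ordering a fraction $1-o(1)$ of all visits are to graphs shared with another route.*

*Proof.* The first two claims follow from Theorems 2.2 and 2.4. For the third, at most $|\mathcal X|$ of the $m(K+1)$ visits can be to unshared graphs. $\square$

Thus, for $1/2<\alpha<1$, the separation criterion fails almost everywhere along the routes, yet the paired error can tend to zero.

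### 2.4. Graph complementation and sharpness

We now remove the logarithm for a natural family of tasks. Let $n$ be a power of two, and identify $\mathcal X=2^{E_*}$ with $\mathbb F_2^n$. We use a standard Hamming-code partition of the cube into cycles, of the kind studied by Ramras (1992), and include its proof.

Let $v_j=e_1+\dots+e_j$ for $0\le j\le n$, and $v_{n+j}=v_n+v_j$ for $0\le j<n$. The cycle $v_0,\dots,v_{2n-1}$ toggles the edges $1,\dots,n$ twice in order. Since $v_1,\dots,v_n$ is a basis, there is a linear map $\Lambda$ sending each of these $v_j$ to the binary expansion of $j$ on $1+\log_2n$ bits. Because $n$ is a power of two, $\Lambda(v_j)$ is the binary expansion of $j$ for all $0\le j<2n$.

Every graph is therefore uniquely of the form $c+v_j$, with $c\in\ker\Lambda$ and $j\in\mathbb Z_{2n}$. We call $j$ its *phase* and define $\sigma(c+v_j)=c+v_{j+1}$. For $K\le n$, the sequence $s,\sigma(s),\dots,\sigma^K(s)$ is a route. The map $\sigma^n$ is graph complementation.

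**Theorem 2.6 (Sharpness up to constants).** *Let $n$ be a power of two and $1\le K\le n$. Pair each source $s$ with $\sigma^K(s)$, and route it along its cycle.*

1. *Let $d\le2n$ be a power of two, and take as sources the graphs whose phase is divisible by $d$. Then $\rho=1/d$, and $D\le\varepsilon_B+2\rho\sqrt K$ for all $B\ge K$.*
2. *If the sources form a uniformly random $m$-subset of $\mathcal X$, then $\mathbb E D\le\varepsilon_B+4(\rho\sqrt K)^{1/2}$ for all $B\ge K$.*
3. *If every graph is a source and $B\ge2K$, then $1-D\ge(1+o(1))/\sqrt{2\pi K}$ as $K\to\infty$.*

*Proof.* Every non-null action is a step of $\sigma$. Thus $X_u=\sigma^{M_u}(X_0)$, where $M_u\le N_u$ counts the non-null edits. The total flux is $\mathbb P(N_u<K)$, so $\mathbb EM_u=\mathbb E\min\{N_u,K\}$. For $B\ge K$,
$$
|M_B-K|\le|N_K-K|+(N_K-M_K)+(M_B-M_K).
$$
The second term has mean $\mathbb E(N_K-K)_+$, and the third has mean at most $\mathbb E(K-N_K)_+$. Consequently
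$$
\mathbb E|M_B-K|\le2\,\mathbb E|N_K-K|\le2\sqrt K.\tag{12}
$$

Since $X_B\sim\mu_B$, the process ends at some target with probability at least $1-\varepsilon_B$. If that target is wrong, then $\sigma^{M_B-K}(X_0)$ is a source different from $X_0$.

For $d>0$, let $\varphi_d$ be the fraction of sources $s$ for which some $\sigma^t(s)\ne s$ with $|t|<d$ is also a source. Markov's inequality and (12) give
$$
D\le\varepsilon_B+\varphi_d+2\sqrt K/d.
$$
In case 1 we have $\varphi_d=0$. In case 2 we have $\mathbb E\varphi_d\le2d\rho$, and we choose $d=(\sqrt K/\rho)^{1/2}$.

In case 3, each graph is visited exactly once at each depth $0,\dots,K$. The jump rate is therefore $\mathbb P(N_u<K)$ at every graph. Hence $M_B$ is Poisson with mean
$$
\lambda=\mathbb E\min\{N_B,K\}\in[K-2,K].
$$
By Stirling's formula, $1-D\ge\mathbb P(M_B=K)=(1+o(1))/\sqrt{2\pi K}$. $\square$

Take $K=n$ and $B\ge2n$, and consider complementing $m$ random graphs. Theorems 2.2 and 2.6 show that the least error over all orderings tends to zero in probability if $m=o(2^n/\sqrt n)$. It tends to one if $m\sqrt n/2^n\to\infty$. When all $2^n$ graphs are sources, the best success probability is $\Theta(n^{-1/2})$. Both the threshold and the rate in Theorem 2.2 are therefore optimal in order.

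### 2.5. Graph-only policies beyond the projection

A *graph-only policy* chooses a legal edit or a null edit at each clock event, using only the current graph and time. Li et al. observed that students trained with an endpoint loss can outperform their teacher's projection. We show that this gap can approach one even against the best teacher.

The construction moves vacancies around a cycle, as in the hidden-state implementation of permutations by Wolpert et al. (2019). We create the vacancies by giving up a few sources, so no additional states are needed.

**Theorem 2.7 (Separation from every projection).** *Let $n\ge2$ be a power of two, and pair each of the $2^n$ graphs with its complement. For every $B\ge2n^2\ln(2n^2)$, some graph-only policy has paired error at most $1/n$. At the same budget, the projection of every deterministic or randomized ordering has paired error at least $1-16/\sqrt n-2/n$.*

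*Proof.* The second claim is Theorem 2.2 with $\rho=1$, $\beta=0$ and $\varepsilon_B\le2/n$.

For the first, use $n(2n-1)$ rounds of duration $\tau=\ln(2n^2)$, followed by null edits. During round $t$, apply $\sigma$ at graphs of phase $-t\pmod{2n}$, and take the null edit elsewhere.

Consider a source of phase $-t$, where $1\le t\le2n-1$. It first becomes active in round $t$. If the clock rings during that round, it moves once and next becomes active $2n-1$ rounds later. Provided that the clock rings in each of its $n$ active rounds, it makes exactly $n$ moves and ends at its complement.

Sources of phase $0$ have total weight $1/(2n)$. The error is thus at most $1/(2n)+ne^{-\tau}=1/n$. $\square$

## 3. Conclusion

For equiprobable pairs with distinct sources and targets, each $K$ edits apart, no edit ordering lets the Markov projection preserve the coupling once $m\gg|\mathcal X|/\sqrt K$. Complementation attains this order, which exceeds the limit for disjoint routes by a factor of order $\sqrt K$. Randomly placed pairs attain it up to a factor $O(\log^{3/2}K)$. Going further requires a change of mechanism, such as a policy that departs from the pooled action law.

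Our constructions assume that all graphs are legal, and a constrained family may support far fewer pairs. We have not determined whether a logarithmic loss is necessary for general edit sets, or the optimal constant in Theorem 2.2.

## References

- V. De Bortoli, G.-H. Liu, T. Chen, E. A. Theodorou and W. Nie. Augmented bridge matching. arXiv:2311.06978, 2023.
- A. Dembo, R. Huang and T. Zheng. Random walks among time increasing conductances: heat kernel estimates. arXiv:1705.07534, 2017.
- P. Diaconis and L. Saloff-Coste. Nash inequalities for finite Markov chains. *Journal of Theoretical Probability* 9, 1996.
- I. Gat, T. Remez, N. Shaul, F. Kreuk, R. T. Q. Chen, G. Synnaeve, Y. Adi and Y. Lipman. Discrete flow matching. *NeurIPS*, 2024.
- T. F. Gonzalez and D. Serena. n-Cube network: node disjoint shortest paths for maximal distance pairs of vertices. *Parallel Computing* 30, 2004.
- Z. Li, Y. Zhu and Z. Song. When can edit ordering preserve endpoint couplings in graph flow matching? arXiv:2610.38486, 2026.
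- J. Nash. Continuity of solutions of parabolic and elliptic equations. *American Journal of Mathematics* 80, 1958.
- L.-T.-N. Pham, G. Conforti, Z. Ren and A. Durmus. Convergence guarantees of discrete flow matching. arXiv:2605.08882, 2026.
- Y. Qin, M. Madeira, D. Thanou and P. Frossard. DeFoG: Discrete flow matching for graph generation. *ICML*, 2025.
- M. Ramras. Symmetric vertex partitions of hypercubes by isometric trees. *Journal of Combinatorial Theory, Series B* 54, 1992.
- L. Saloff-Coste and J. Zúñiga. Merging for inhomogeneous finite Markov chains, part II: Nash and log-Sobolev inequalities. arXiv:1104.1560, 2011.
- L. G. Valiant and G. J. Brebner. Universal schemes for parallel communication. *STOC*, 1981.
- D. H. Wolpert, A. Kolchinsky and J. A. Owen. A space–time tradeoff for implementing a function with master equation dynamics. *Nature Communications* 10, 2019.
- T. Zhang. Bridge graphical models: coupling, projection, and current-preserving dynamics for generative modeling. arXiv:2608.19144, 2026.

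## Appendix A. The Lower Bound under Binomial Timing

Under *binomial timing*, pair $i$ draws $K_i$ independent uniform times in $[0,1]$ and performs its edits, in the chosen order, at those times. With a uniformly random order, this is the factorized mixture path of Gat et al. (2024) with a linear schedule.

Define the projection from the occupancy and flux as before. Its expected number of jumps is $\frac1m\sum_iK_i<\infty$. It therefore has a limit at time $1$, whose law is the target marginal.

**Proposition A.1 (Binomial timing).** *With $\beta$ and $\theta$ as in Theorem 2.2, every deterministic or randomized ordering satisfies $1-D\le\beta+\theta$ under binomial timing.*

*Proof.* Assume $\beta+\theta<1$, so that $K>256$. Rescale time by $u=Kt$. We first check (3) for $3/8\le t\le5/8$.

A long route has weights $w_k=\binom{K_i}kt^k(1-t)^{K_i-k}$, which are unimodal with mode $j_*=\lfloor(K_i+1)t\rfloor$. Put $v=(K_i+1)t(1-t)$, so that $v\ge15K/64\ge L^2$. We have
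$$
\frac{w_k}{w_{k-1}}=1-\frac{k-(K_i+1)t}{k(1-t)},\qquad
\frac{w_{k-1}}{w_k}=1-\frac{(K_i+1)t-k}{(K_i+1-k)t}.
$$
The $s$th step away from the mode thus multiplies the weight by at least $1-s/v$. The windows $I_j$ again lie within the route and satisfy (4).

Per unit of $t$, the route's flux across step $(k,k+1)$ is
$$
\phi_k=\frac{(K_i-k)w_k}{1-t}=\frac{(k+1)w_{k+1}}t.
$$
Writing $\phi_k=(1-t)\phi_k+t\phi_k$ gives
$$
\phi_k=(K_i-k)w_k+(k+1)w_{k+1}\ge K\min\{w_k,w_{k+1}\}.
$$
Per unit of $u$, each step inside $I_j$ therefore carries flux at least $w_j/2$. This is the only property of the flux used in Lemma 2.1, so (3) holds.

Now repeat (6)–(9) with $u_0=K/2$, using the intervals $[3K/8,K/2]$ and $[K/2,5K/8]$. The terminal marginal is exact, so every $\alpha_l$ equals $1$. Then (9) gives $1-D\le\beta+\theta$. $\square$
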